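# Worst-Case Number of Decision Regions of Near-Optimal Sensing and Probing Policies for Energy Harvesting Cognitive Radio

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the sensing-probing policy of an energy harvesting secondary user can be simplified in the single-channel model of Wu, Jiang, and Tellambura. The discounting factor is fixed, and a policy is called $\varepsilon$-optimal if its normalized loss is at most $\varepsilon$ from every initial battery level and belief. First, we show that every instance has an $\varepsilon$-optimal policy whose sensing-probing action is constant on each of $O(\varepsilon^{-3/2})$ rectangles of the battery-belief plane. We then show that this exponent is optimal. Take any primary channel with memory and transition probabilities in $(0,1)$, and any informative detector with positive miss-detection probability. For suitable fixed energy parameters and each small $\varepsilon$, we construct harvest and channel gain distributions under which every $\varepsilon$-optimal policy has $\Omega(\varepsilon^{-3/2})$ connected decision regions. On these instances, after-state tables with equally many levels on all axes need $\Omega(\varepsilon^{-2})$ entries. The construction also yields exactly optimal policies with infinitely many belief thresholds. With an error-free detector, the worst-case number of regions is $\Theta(\varepsilon^{-1})$.**

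***Index Terms*—Cognitive radio, energy harvesting, lower bounds, spectrum sensing, threshold policies.**

## I. Introduction

An energy harvesting secondary user (SU) pays for information with the energy that it also needs for data. Sensing gives a noisy indication of whether a primary user (PU) is present. Probing reveals the gain of a free channel, but fails when the detector has missed the PU. Whether these operations are worthwhile depends on the battery level and on the SU's belief that the channel is free.

Wu, Jiang, and Tellambura [1] formulate this problem as a two-stage Markov decision process (MDP). They partition the after-state space into clusters and learn one value per cluster. They bound the loss of the resulting policy by $2\gamma\xi/(1-\gamma)^2$, where $\gamma$ is the discounting factor and $\xi$ measures the variation of the value function within a cluster. Since the space is two-dimensional, this suggests about $\varepsilon^{-2}$ clusters for loss $\varepsilon$. However, the policy in their simulation is described by a few thresholds [1, Sec. VI-C]. It is therefore natural to ask how simple a near-optimal policy can always be made.

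### A. Related Works

*1) Threshold Policies With Exact Observations:* Ross [2] shows that four belief intervals suffice for a two-state system with costly perfect inspection. The closest work to ours is [3], which treats an energy harvesting transmitter with error-free sensing. It proves that three belief thresholds per battery level suffice when the bad channel state carries no data. For its more general model, it notes that infinitely many thresholds are not excluded, and leaves their number undetermined.

*2) Threshold Policies in Related Settings:* Threshold structures for spectrum access with a non-rechargeable battery are established in [4]. For costly noisy measurements without a battery, [5] gives conditions for a monotone policy, and a non-monotone example when they fail.

*3) Size of Approximate Solutions:* Aggregation bounds of the form used in [1] go back to [6]. The oracle complexity of general continuous-state MDPs is determined in [7]. Recently, [8] has bounded the number of belief cells through covering numbers, and [9] has used the number of connected action regions as a measure of policy complexity. We adopt the latter measure. These works do not give a lower bound for the radio model, whose dynamics are rigid and whose unknowns are two scalar distributions.

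*4) Convex Approximation:* Convexity of value functions in the belief is classical [10]. A single Lipschitz convex function of one variable is approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ lines [11]. Adding a supporting line where the error is largest is the idea of the linear support algorithm [12]. Our count of such additions tracks an area and a perimeter-like quantity together, an idea used for successive cuts in [13].

### B. Motivations, Problem Statement and Contributions

We seek the smallest number of decision regions that guarantees loss $\varepsilon$ in the maximum norm used in [1]. We are not aware of earlier matching bounds for this model or for those of [3], [4]. For a fixed discounting factor, the contributions are as follows.

1) Every instance admits an $\varepsilon$-optimal policy with $O(\varepsilon^{-3/2})$ rectangles (Theorem 1). No continuity in the battery level is needed, and the constant depends only on $\gamma$.

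2) Let the PU channel have memory and transition probabilities in $(0,1)$, and let the detector be informative with positive miss-detection probability. For suitable energy parameters, the harvest distribution can locally prescribe the advantage of sensing over waiting (Theorem 2). This forces $\Omega(\varepsilon^{-3/2})$ regions, of any shape. It also produces arbitrary patterns of belief thresholds (Theorem 3).

3) For the same PU channels and an error-free detector, the worst-case order is $\Theta(\varepsilon^{-1})$ (Theorems 1 and 4). Thus, an arbitrarily small miss-detection probability changes the exponent.

4) On the instances of 2), grid tables with equally many levels on each axis, as simulated in [1], need $\Omega(\varepsilon^{-2})$ entries, however they are learned (Corollary 1).

*Notation convention:* $b$/$x$: battery level before/after the arriving energy is added; $p,q$: beliefs; $y^+=\max\{y,0\}$ and $y^-=(-y)^+$; $|\nu|$: total mass of a measure $\nu$.

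## II. System Model

### A. Operations of the SU

The model is that of [1]. The PU channel is a Markov chain on $\{0\text{ (busy)},1\text{ (free)}\}$ with transition probabilities $p_{ij}$. A belief $p$ that the channel is free becomes
$$\psi(p)=p\,p_{11}+(1-p)p_{01}$$
one slot later. The detector has false alarm probability $p_{FA}=1-p_O$ and miss-detection probability $p_M=1-p_D$. It reports "free" with probability $G_1=p\,p_O+(1-p)p_M$. The posterior belief is $G_2=p\,p_{FA}/(1-G_1)$ after a "busy" report and $G_3=p\,p_O/G_1$ after a "free" report.

The *hardware* consists of the battery capacity $B$, the sensing and probing energies $e_S$ and $e_P$, and a finite set $\mathbf E_T\ni0$ of transmit energies. The *environment* consists of the distributions of the harvested energy $E_H\ge0$ and the channel gain $H\ge0$. These variables are independent across slots, of each other, and of the PU.

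In each slot, the battery first rises from $b$ to $x=\phi(b+E_H)$, where $\phi$ clips to $[0,B]$. The SU then waits (action 00), only senses (action 10), or senses and probes after a "free" report (action 11). A probe reveals the true occupancy. If the channel is free, the SU learns the gain $h$, selects $e\in\mathbf E_T$, and earns $r(e,h)=\ln(1+eh)$ in normalized units. We assume
$$0<\bar r\triangleq\mathbb E[r(\max\mathbf E_T,H)]<\infty .$$

### B. After-State Equations

Put $x'=\phi(x-e_S)$ and $x''=\phi(x-e_S-e_P)$. The optimal after-state values $J$ and $J^T$ are the unique bounded solution of
$$J(b,p)=\gamma\,\mathbb E[V(\phi(b+E_H),p)],\qquad V=\max\{Q_{00},Q_{10},Q_{11}\},\tag{1}$$
$$J^T(b)=\kappa\,\mathbb E\Big[\max_{e\in\mathbf E_T,\ e\le b}\{r(e,H)+J(b-e,p_{11})\}\Big],\tag{2}$$
where
$$\begin{aligned}
Q_{00}(x,p)&=J(x,\psi(p)),\\
Q_{10}(x,p)&=G_1J(x',\psi(G_3))+(1-G_1)J(x',\psi(G_2)),\\
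Q_{11}(x,p)&=p\,p_OJ^T(x'')+(1-p)p_MJ(x'',p_{01})+(1-G_1)J(x',\psi(G_2)).
\end{aligned}\tag{3}$$
Terms of zero weight are omitted. Here $0<\gamma<1$ and $0<\kappa\le1$, and the induced map on $J$ is a $\gamma$-contraction.

The choice $\kappa=\gamma$ gives [1, eq. (14)]. Unaffordable transmit levels are allowed there, but they earn nothing and never beat $e=0$. The choice $\kappa=1$ discounts once per slot. All our results cover both choices.

### C. Decision Regions

A *policy* consists of a measurable map $\pi:[0,B]\times[0,1]\to\{00,10,11\}$ of $(x,p)$ and a transmit rule. Both the optimal and the learned policies of [1] have this form. Its value $J^\pi$ solves (1)–(3) with the maxima replaced by the policy's choices. The policy is *$\varepsilon$-optimal* if
$$J(b,p)-J^\pi(b,p)\le\varepsilon\bar r\quad\text{for all }(b,p).\tag{4}$$
This condition is unchanged when all rewards are multiplied by a positive constant.

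A *decision region* is a connected component of one of the three sets $\pi^{-1}(a)$. Let $N(\varepsilon)$ be the least number of decision regions of an $\varepsilon$-optimal policy. Let $R(\varepsilon)$ be the least size of a partition into axis-parallel rectangles on each of which some such policy is constant. Clearly, $N(\varepsilon)\le R(\varepsilon)$.

## III. Upper Bounds

Let $\bar V=\bar r/(1-\gamma)$. The construction uses the following properties.

*Lemma 1:* Each $Q_a$ is nondecreasing and right-continuous in $x$. For every $(x,p)$, there is an affine function $\ell:[0,1]\to[0,\bar V]$ with $\ell\le Q_a(x,\cdot)$ and $\ell(p)=Q_a(x,p)$.

*Proof:* See Appendix A. ■

By monotonicity, a supporting line found at one battery level remains a lower bound at all higher levels. Algorithm 1 therefore sweeps the battery upward and adds a line only when necessary.

**Algorithm 1: Construction of a Decision List.**

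1. Set $\delta=(1-\gamma)^2\varepsilon$, $i=0$, and $(x_0,\ell_0,a_0)=(0,0,00)$.
2. Let $U_i=\max_{j\le i}\ell_j$. If $V(B,p)-U_i(p)<\delta\bar V$ for all $p$, stop.
3. Let $x_{i+1}$ be the least $x$ with $\max_p[V(x,p)-U_i(p)]\ge\delta\bar V$. Take a maximizing $p$, an optimal action $a_{i+1}$ at $(x_{i+1},p)$, and its supporting line $\ell_{i+1}$ from Lemma 1.
4. Increase $i$ by one and return to step 2.

At $(x,p)$, the resulting policy maximizes $\ell_j(p)$ over the indices with $x_j\le x$, and plays $a_j$ for the smallest maximizing $j$. Its transmit rule attains the maximum in (2).

*Theorem 1:* For every PU channel, detector, hardware and environment, and every $\varepsilon\in(0,1]$:

i) $R(\varepsilon)\le10(1-\gamma)^{-3}\varepsilon^{-3/2}$, and Algorithm 1 attains this bound;

ii) if $p_M=p_{FA}=0$, then $N(\varepsilon)\le30(1-\gamma)^{-2}\varepsilon^{-1}$.

*Proof:* See Appendix A. ■

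*Remark 1:* The transmit rule needs only the monotone function $J(\cdot,p_{11})$. Rounding it down to multiples of $\delta\bar V$ leaves at most $1+1/\delta$ steps, and at most doubles the loss bound. Hence, for fixed $\gamma$, the entire policy is stored in $O(\varepsilon^{-3/2})$ numbers. Algorithm 1 takes the functions $Q_a$ as given, so the theorem concerns representation rather than learning.

## IV. Lower Bounds

*Assumption 1:* $p_{01},p_{11}\in(0,1)$ and $p_{01}\ne p_{11}$.

We use hardware of the form
$$B\ge100,\quad e_S=\sigma\in(0,\tfrac14],\quad e_P=2-\sigma,\quad\mathbf E_T=\{0,1,B-2\}.\tag{5}$$
The hardware and all constants in this section may depend on the PU channel, the detector, $\gamma$, $\kappa$, and the belief $p^\circ$ below. They do not depend on $\varepsilon$.

### A. Prescribing the Advantage of Sensing

Given a closed interval $I$, call a pair $(v,w)$ *admissible* if:

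- $v\in C^1(I)$, $|v|\le1$, $|v'|\le1$, and $v'$ is 1-Lipschitz;
- $w$ is absolutely continuous on $[0,\sigma/2]$, $w(0)=0$, and $\int|w'|\le1$.

*Theorem 2:* Let Assumption 1 hold, let $0<p_M<p_O$, and fix $p^\circ\in(0,1)$. There exist a closed interval $I\subset(0,1)$ with $p^\circ$ in its interior, hardware (5), and constants $c_0,C_0>0$ with the following property. For every admissible $(v,w)$, there are an environment and a number $\zeta\ge c_0\bar r$ such that
$$\big|Q_{10}-Q_{00}-\zeta[v(p)+\psi(p)w(z)]\big|\le C_0\zeta z,\qquad Q_{11}\le Q_{00}-\zeta\tag{6}$$
at all points $(B-49-z,p)$ with $0\le z\le\sigma/2$ and $p\in I$. In this environment, $H$ is constant, $20\le E_H\le50$, and $\Pr\{E_H=50\}\ge1/2$.

*Proof:* See Appendix B. ■

*Remark 2:* The mechanism is as follows. A failed probe may prevent a full recharge, with a probability that depends on the battery level. Each level in a certain range therefore has its own probing threshold, at which $V$ has a kink. One slot earlier, the harvest distribution averages these kinks with weights of our choice. A kink at $\psi(p)$ bends $Q_{00}$, while a kink at $\psi(G_3(p))$ bends $Q_{10}$. Their difference can thus be bent in either direction. Since $E_H\ge20$, sensing and probing are always affordable, and clipping at zero plays no role.

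### B. Number of Decision Regions

*Theorem 3:* Under the assumptions of Theorem 2, and for its hardware, there are $c_1,\varepsilon_0>0$ such that:

i) for each $\varepsilon\in(0,\varepsilon_0]$, some environment has $N(\varepsilon)\ge c_1\varepsilon^{-3/2}$. In it, every $\varepsilon$-optimal policy changes action at least $c_1\varepsilon^{-1/2}$ times along some line of constant battery level, and at least $c_1\varepsilon^{-1}$ times along some line of constant belief;

ii) a single environment has $N(\varepsilon)\ge c_1\varepsilon^{-3/2}/\ln^4(1/\varepsilon)$ for all $\varepsilon\in(0,\varepsilon_0]$;

iii) for any disjoint open sets $O_0,O_1\subset I$, there is an environment such that, at $x=B-49$ and for $p\in I$, action 00 is uniquely optimal exactly on $O_0$, and action 10 exactly on $O_1$.

*Proof:* See Appendix C. ■

*Theorem 4:* Let Assumption 1 hold and let $p_M=p_{FA}=0$. There exist hardware (5) and $c_2>0$ such that, for each sufficiently small $\varepsilon$, some environment has $N(\varepsilon)\ge c_2/\varepsilon$.

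*Proof:* See Appendix D. ■

*Remark 3:* Theorems 3(i) and 4 match the two parts of Theorem 1. The assumptions of Theorem 3 include the PU channel, detector and discounting factor simulated in [1], although the hardware and environment are ours. Statement (iii) shows that no finite bound on the number of belief thresholds, like those of [2], [3], holds in this model.

### C. Consequences for After-State Tables

A *grid policy* maximizes (3) after replacing $J$ and $J^T$ by tables, with ties broken in a fixed order [1, eq. (18)]. The first table is constant on the cells of a product grid with $K_b$ battery intervals and $K_p$ belief intervals. The second is constant on each of $K_T$ battery intervals. The grid lines and the entries are arbitrary.

*Corollary 1:* In the environment of Theorem 3(i), every $\varepsilon$-optimal grid policy satisfies
$$3K_b+K_T\ge c_1\varepsilon^{-1},\qquad9K_p\ge c_1\varepsilon^{-1/2}.$$
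If $K_b=K_p=K_T$, it has $\Omega(\varepsilon^{-2})$ entries.

*Proof:* For fixed $p$, the three scores change only when $x$, $x'$ or $x''$ enters a new grid interval. This happens at most $3K_b+K_T$ times. For fixed $x$, the monotone maps $\psi$, $\psi\circ G_2$ and $\psi\circ G_3$ divide the beliefs into at most $3K_p$ intervals on which all scores are affine. Each such interval splits into at most three intervals of constant action. Now apply Theorem 3(i). ■

*Remark 4:* In the same environments, both partial derivatives of $J$ are bounded below by a positive constant times $\bar r$ on $[B-21,B-20]\times[1/2,1]$ (see the end of Appendix B). Any rectangular clustering with $\xi=O(\varepsilon\bar r)$ therefore has $\Omega(\varepsilon^{-2})$ clusters. So, with $K$ rectangles, the guarantee of [1] is at best of order $K^{-1/2}$. Theorem 1 achieves $K^{-2/3}$. By Theorem 3, no policy with $K$ decision regions does better in the worst case.

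## V. Conclusions

For a PU channel satisfying Assumption 1 and a fixed discounting factor, this paper determined the worst case of $N(\varepsilon)$ over hardware and environments. It is $\Theta(\varepsilon^{-3/2})$ when $0<p_M<p_O$, and $\Theta(\varepsilon^{-1})$ for an error-free detector.

The following scenarios are not settled by these results.

*Regular-environment scenario:* Our hard distributions concentrate mass on short energy intervals, and (4) ranges over all initial after-states. Uniformly bounded densities, or a loss averaged over initial states, may permit fewer regions.

*One-sided-error scenario:* For $p_M=0<p_{FA}$, only the general upper bound is proved.

*Other-encoding scenario:* A lower bound on regions applies to action tables with connected cells and to decision trees with linear tests. It does not bound the size of arbitrary programs, such as one that stores the distributions and plans online.

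## Appendix A
## Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

Iterate (1)–(3) from $J=0$. The iterates converge uniformly, and all values remain in $[0,\bar V]$. Each step preserves monotonicity in the battery level and, by dominated convergence, right-continuity.

Call $f:[0,1]\to[0,\infty)$ *regular* if
$$\tilde f(y_0,y_1)=(y_0+y_1)f\big(y_1/(y_0+y_1)\big),\qquad\tilde f(0,0)=0,$$
is convex and coordinatewise nondecreasing on the nonnegative quadrant. Regularity is preserved by nonnegative combinations, maxima, expectations and limits. Each term of (3) is either a nonnegative linear function of $(1-p,p)$, or $\tilde J$ composed with a nonnegative linear map of $(1-p,p)$. Hence $f=Q_a(x,\cdot)$ is regular.

The function $\tilde f(y_0^+,y_1^+)$ is then sublinear and nondecreasing on $\mathbb R^2$. A subgradient at $(1-p,p)$ has nonnegative entries and gives the required line. ■

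### B. Two Further Lemmas

Define the *local loss* $\Delta^\pi(x,p)=V(x,p)-Q_{\pi(x,p)}(x,p)$.

*Lemma 2:* Every policy satisfies
$$J(b,p)-J^\pi(b,p)\ge\gamma\,\mathbb E[\Delta^\pi(\phi(b+E_H),p)].$$
If its transmit rule attains the maximum in (2), then also $J-J^\pi\le\sup\Delta^\pi/(1-\gamma)$.

*Proof:* Let $Q^\pi_a$ denote (3) evaluated with the policy's own values. Then
$$J-J^\pi=\gamma\,\mathbb E[\Delta^\pi+Q_\pi-Q_\pi^\pi].$$
The difference $Q_\pi-Q^\pi_\pi$ is nonnegative. With the stated transmit rule, it is at most $\sup(J-J^\pi)$. ■

*Lemma 3:* Let $\ell_0=0$, and let $\ell_1,\dots,\ell_n:[0,1]\to[0,1]$ be affine. Suppose each $\ell_i$, $i\ge1$, exceeds $\max_{j<i}\ell_j$ by at least $\delta$ at some point. Then $n\le\sqrt8\,\delta^{-3/2}$.

*Proof:* Extend the lines to $[-1,2]$, and let $\rho(p)$ be the distance from $p$ to $[0,1]$. Put $W_0=2\rho$ and $W_i=\max\{W_{i-1},\ell_i\}$. The slopes of the lines lie in $[-1,1]$, so $W_i\le1+\rho$, with equality at $-1$ and $2$.

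The concave function $f_i=\ell_i-W_{i-1}$ is therefore positive on an interval of some length $l_i$, and zero at both ends of that interval. Its maximum is at least $\delta$. Integrating over the interval, and using $\int f_i'=0$, gives
$$\int(W_i-W_{i-1})\ge\frac{\delta l_i}2,\qquad\int\big(W_{i-1}'^{\,2}-W_i'^{\,2}\big)=\int f_i'^{\,2}\ge\frac{4\delta^2}{l_i}.$$
Over $[-1,2]$, we have $\int(1+\rho-W_0)=2$ and $\int W_0'^{\,2}=8$. Thus $\sum l_i\le4/\delta$ and $\sum1/l_i\le2/\delta^2$. The Cauchy–Schwarz inequality gives $n^2\le8/\delta^3$. ■

### C. Proof of Statement (i)

Scale the rewards so that $\bar V=1$. By Lemma 2, a local loss of at most $\delta=(1-\gamma)^2\varepsilon$ suffices.

The function $\max_p[V(x,p)-U_i(p)]$ is nondecreasing in $x$. It is right-continuous by Lemma 1 and Dini's theorem. Hence $x_{i+1}$ exists, and $x_{i+1}\ge x_i$. By Lemma 3, the algorithm stops after $n\le\sqrt8\,\delta^{-3/2}$ additions.

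Given $(x,p)$, let $i$ be the last index with $x_i\le x$, and let $j$ be the selected index. Then
$$Q_{a_j}(x,p)\ge Q_{a_j}(x_j,p)\ge\ell_j(p)=U_i(p)>V(x,p)-\delta .$$

For each $i$, the beliefs selecting a given index form an interval. Adding a line assigns one interval to the new index, and leaves at most two remnants of intervals that it cuts. At most $1+3n$ intervals are thus ever created. Each persists unchanged over an interval of battery levels, and so gives one rectangle. Finally, $1+3n\le10\delta^{-3/2}$. ■

### D. Proof of Statement (ii)

Keep the same scaling. With an error-free detector, $Q_{10}$ and $Q_{11}$ are affine in $p$. Round their values at $p=0$ and $p=1$ down to multiples of $\delta$. This gives affine functions with $\hat Q_a\le Q_a\le\hat Q_a+\delta$. By monotonicity, there are at most $1+4/\delta\le5/\delta$ battery intervals on each of which both functions are independent of $x$.

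Split each resulting strip into at most two rectangles, according to which $\hat Q_a$ is larger. In a rectangle, play that action $a$ where $Q_{00}<\hat Q_a$, and play 00 elsewhere. The local loss is at most $\delta$.

At each $x$, the set where $a$ is played is an interval, by convexity, and it shrinks as $x$ grows. Any two of its points can be joined after moving down to the lower battery level, so the set is connected. Any three points of its complement can be moved up to a common level, where two of them share an interval. The complement thus has at most two components. In total, there are at most $3\cdot2\cdot5/\delta$ regions. ■

## Appendix B
## Proof of Theorem 2

Let $[q_-,q_+]=\psi([0,1])\subset(0,1)$. Define the sensing operator
$$(\mathcal Sf)(p)=G_1f(\psi(G_3))+(1-G_1)f(\psi(G_2)).$$
If $f$ is affine on $[q_-,q_+]$, then $\mathcal Sf=f\circ\psi$. Parts A and B below also apply to an error-free detector.

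### A. Fixing the Value of a Full Battery

Let $u(p)=p_O\sum_{k\ge0}\gamma^k\psi^k(p)$, where $\psi^k$ is the $k$th iterate. This function is affine and satisfies $u(p)=p_Op+\gamma u(\psi(p))$. Put $\bar J=\gamma u(p_{11})$ and $X=(1-\kappa)\bar J$. Then
$$u(p)=p\,p_O(1+\bar J)+(1-p)p_M\gamma u(p_{01})+(1-G_1)\gamma u(\psi(G_2)).\tag{7}$$

*Lemma 4:* Let $0<g\le1/2$, and take hardware (5) with $(B-2)(g+X)>1+\bar J$. For every harvest distribution with $E_H\ge20$, there is a constant gain $h>0$ such that, after scaling the rewards,
$$r(1,h)=r_1\triangleq\frac{g+X}\kappa,\qquad\bar r\le\frac{1+\bar J}\kappa,\qquad V(B,\cdot)=u .$$

*Proof:* Consider an auxiliary version of (1)–(3), in which level 1 earns $r_1$ and $J^T(B-2)$ is replaced by the constant $1+\bar J$. Since $x''\le B-2$, the reward of the top level does not appear. The auxiliary map is again a contraction.

It preserves the closed set of functions with $0\le J\le\gamma u$ and $J(b,\cdot)=\gamma u$ for $b\ge B-20$. Indeed, for such $J$ and $b<B-2$,
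$$J^T(b)\le\kappa(r_1+\bar J)=g+\bar J .$$
Together with (7), this gives $Q_a\le u$ for all $a$ and $Q_{11}(B,\cdot)=u$. Moreover, any arrival fills the battery from $b\ge B-20$. The fixed point $J$ thus belongs to this set.

Define $r_2=(1+\bar J)/\kappa-J(0,p_{11})$. Then $(1+X)/\kappa\le r_2\le(1+\bar J)/\kappa$, and hence
$$\frac1{B-2}<\frac{r_1}{r_2}<1 .$$
The ratio $\ln(1+h)/\ln(1+(B-2)h)$ tends to these two bounds as $h\to0$ and $h\to\infty$. Choose $h$ so that it equals $r_1/r_2$, and scale the two rewards to $r_1$ and $r_2$. Equation (2) now gives
$$J^T(B-2)=\max\{\kappa\bar J,\ g+\bar J,\ 1+\bar J\}=1+\bar J .$$
So $J$ solves the true equations, and uniqueness completes the proof. ■

### B. Values Near a Full Battery

We use this gain and scaling from now on. Define the shortfalls
$$L(d,q)=u(q)-V(B-d,q),\qquad M(y,q)=\gamma u(q)-J(B-y,q),$$
with $L(d,\cdot)=0$ for $d\le0$. Both are nonnegative and nondecreasing in their first argument, and
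$$M(y,q)=\gamma\,\mathbb E[L(y-E_H,q)].\tag{8}$$
Let $D_a=u(q)-Q_a(B-d,q)$, so that $L=\min_aD_a$. For $0<d\le B-3$, exactly the levels 0 and 1 are affordable after probing. Equations (2), (3) and (7) give
$$\begin{aligned}
D_{00}&=p_Oq+M(d,\psi(q)),\\
D_{10}&=p_Oq+(\mathcal SM(d+\sigma,\cdot))(q),\\
D_{11}&=p_Oq[1+Z(d)]+p_M(1-q)M(d+2,p_{01})+(1-G_1)M(d+\sigma,\psi(G_2)),
\end{aligned}\tag{9}$$
where $G_1,G_2$ are evaluated at $q$, and
$$Z(d)\triangleq\bar J-J^T(B-d-2)=\min\{X+\kappa M(d+2,p_{11}),\ \kappa M(d+3,p_{11})-g\}.\tag{10}$$

Since $M(y,\cdot)=0$ for $y\le20$, we obtain $L(d,q)=(1-g)p_Oq$ for $0<d\le17$. Put $\chi=\gamma(1-g)p_O$. By (8),
$$M(y,q)=q\,\Phi(y)\quad\text{for }y\le37,\qquad\Phi(y)\triangleq\chi\Pr\{E_H<y\}.\tag{11}$$
Consequently, for $0<d\le34$,
$$\begin{aligned}
D_{00}&=p_Oq+\psi(q)\Phi(d),\qquad D_{10}=p_Oq+\psi(q)\Phi(d+\sigma),\\
D_{10}-D_{11}&=p_Oq[p_{11}\Phi(d+\sigma)-Z(d)]-p_Mp_{01}(1-q)[\Phi(d+2)-\Phi(d+\sigma)].
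\end{aligned}\tag{12}$$
In particular, $L(d,\cdot)\le2$ for $d\le34$.

### C. A Family of Kinks

Put $\lambda=4q_+/(1-q_+)$, and define
$$\Lambda_s(q)=(q-\lambda s(1-q))^+,\qquad F_s=\mathcal S\Lambda_{s+\sigma}-\Lambda_s\circ\psi-\lambda\sigma(1-\psi).$$
For $s\ge0$, we have $|F_s|\le1+\lambda$, and $F_s$ is $2\lambda$-Lipschitz in $s$.

*Lemma 5:* There exist a closed interval $I\subset(0,1)$ with $p^\circ$ in its interior, $\sigma\in(0,1/4]$, and constants $m\ge1$ and $C_1>0$ with the following property. For every admissible $v$, some nonnegative measure $\nu_0$ on $[0,1/2]$ satisfies
$$|\nu_0|\le C_1,\qquad\int F_s\,\nu_0(ds)=v+m\psi\quad\text{on }I .$$

*Proof:* Let $s(t)=\psi(t)/[\lambda(1-\psi(t))]$. This is a continuous, strictly monotone map from $[0,1]$ into $(0,1/4]$. Direct substitution gives
$$\Lambda_{s(t)}(\psi(p))=\frac{(\psi(p)-\psi(t))^+}{1-\psi(t)} .$$
Put $k(t)=|p_{11}-p_{01}|/(1-\psi(t))$. Then, for an affine function $\ell_t$,
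$$\begin{aligned}
\Lambda_{s(t)}(\psi(p))&=k(t)(p-t)^++\ell_t(p),\\
\mathcal S\Lambda_{s(t)}(p)&=k(t)\big[G_1(G_3-t)^++(1-G_1)(G_2-t)^+\big]+\ell_t(p).
\end{aligned}\tag{13}$$
The two products
$$\begin{aligned}
G_1\cdot(G_3-t)&=p\,p_O(1-t)-(1-p)p_Mt,\\
(1-G_1)(G_2-t)&=p\,p_{FA}(1-t)-(1-p)p_Dt
\end{aligned}$$
are affine in $p$.

Because $0<p_M<p_O$, we have $G_2(p^\circ)<p^\circ<G_3(p^\circ)<1$. Choose $I$ and $t_\pm$ such that
$$\max G_2(I)<t_-<\min I<\max I<t_+<\min G_3(I).$$
Replacing $s(t)$ by $s(t)\pm\sigma$ moves $t$ by an amount that tends to zero with $\sigma$, uniformly for $t\in[t_-,\max G_3(I)]$. For small $\sigma$, (13) therefore gives three facts on $I$.

a) For $t\in I$, $F_{s(t)}$ equals $-k(t)(p-t)^+$ plus an affine function.

b) For $t\in I$ and $t'=G_3(t)$, $F_{s(t')-\sigma}$ equals $k(t')[p_O(1-t')+p_Mt'](p-t)^+$ plus an affine function.

c) The functions $F_\pm\triangleq F_{s(t_\pm)}$ are affine.

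As $\sigma\to0$, the functions in c) converge to
$$k(t_+)\,G_1\cdot(G_3-t_+)\qquad\text{and}\qquad k(t_-)(1-G_1)(t_--G_2).$$
Both limits are positive at $p^\circ$. The first has its zero in $(0,p^\circ)$, and the second in $(p^\circ,1]$. They thus form a basis of the affine functions. Evaluation at these zeros shows that $\psi$ has two positive coordinates in this basis. Fix $\sigma$ so small that a)–c) hold and $F_\pm$ also have these two properties.

Now $v$ differs from $\int_Iv''(t)(p-t)^+dt$ by an affine function. Represent the negative part of $v''$ using a), and its positive part using b). This gives a nonnegative measure $\nu_1$ of mass at most $1/(p_M|p_{11}-p_{01}|)$ such that $v-\int F_s\,d\nu_1$ is affine on $I$.

That affine function is bounded independently of $v$, and so are its coordinates in the basis $F_\pm$. For a fixed large $m$, adding $m\psi$ makes both coordinates nonnegative. Adding these coordinates to $\nu_1$ as atoms at $s(t_\pm)$ gives $\nu_0$. ■

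### D. The Harvest Distribution

Fix $I$, $\sigma$, $m$ and $C_1$ from Lemma 5. Put $Z_0=\kappa\gamma p_Op_{11}/8$ and $\tau=p_OZ_0\min I$. Define
$$\hat\alpha=\frac g{\kappa p_{11}+p_Mp_{01}/(\lambda p_O)},\qquad\alpha=\frac{\hat\alpha}\chi,\qquad\omega=\frac{p_Mp_{01}\hat\alpha}\lambda=p_O(g-\kappa p_{11}\hat\alpha).$$
Choose $g\in(0,Z_0]$ so small that $\alpha\le\tau/8$. Then choose $B\ge100$ as in Lemma 4. The hardware is now fixed.

Given $(v,w)$, let $\nu=\zeta\nu_0/(\gamma\omega)$. Let $\mu$ be $\zeta/\chi$ times the sum of three measures:

- the density $(w'(t))^+$ on $[0,\sigma/2]$;
- an atom of mass $m-\int(w')^+$ at $3\sigma/4$;
- the density $(w'(t-\sigma))^-$ on $[\sigma,3\sigma/2]$.

Then
$$\chi\,\mu([z,z+\sigma))=\zeta(m-w(z)),\qquad0\le z\le\sigma/2.\tag{14}$$
Fix $\zeta\in(0,\tau/2]$, independently of $(v,w)$, so small that $|\nu|+|\mu|\le\tau/8$ and $|\nu|\le\omega q_-$. The distribution of $E_H$ is given in Table I, and $h$ is given by Lemma 4. The last row of the table has mass at least $1-\tau/4\ge1/2$.

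**TABLE I. Harvest Distribution**

| Arriving energy | Mass |
|---|---|
| uniform on $[20,21]$ | $\alpha$ |
| $31-s$, for $0\le s\le1/2$ | $\nu(ds)$ |
| $49+t$, for $0\le t\le3\sigma/2$ | $\mu(dt)$ |
| $50$ | all remaining mass |

### E. Verification of (6)

We first evaluate $L$ on two ranges.

*Range $d=18+s$ with $0\le s\le1$.* Here $\Phi(d)=\Phi(d+\sigma)=0$, $\Phi(d+2)=\hat\alpha s$, and $\Phi(d+3)=\hat\alpha$. Hence $Z(d)=-\omega/p_O$, and (12) gives
$$L(18+s,q)=p_Oq-\omega\Lambda_s(q).\tag{15}$$

*Range $28<d\le29.5$.* Here $\Phi(d)=\Phi(d+\sigma)=\hat\alpha$, so $D_{00}=D_{10}$. Also,
$$\hat\alpha\le\Phi(d+2)\le\Phi(d+3)=\hat\alpha+\chi|\nu| .$$
The second entry of (10) is $-\omega/p_O+\kappa p_{11}\chi|\nu|$. It is negative, so it equals $Z(d)$, and it does not depend on $d$. For $q\ge q_-$, (12) gives $D_{10}-D_{11}\ge\omega q-|\nu|\ge0$. Therefore,
$$L(d,q)=\ell(q)+p_Mp_{01}(1-q)\Phi(d+2),\qquad q\in[q_-,q_+],\tag{16}$$
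where $\ell$ is affine and independent of $d$.

Next, apply (8) at $y=49+z$ with $0\le z\le1/2$. The first row of Table I leads to $d\in[28+z,29+z]$. The integral of $\Phi(d+2)$ over this interval has derivative
$$\Phi(31+z)-\Phi(30+z)=\chi|\nu|,\qquad0<z<1/2 .$$
The second row leads to $d=18+s+z$. The third contributes $\chi q\,\mu([0,z))$, and the fourth contributes zero. Since $\alpha\chi p_Mp_{01}=\omega\lambda$, (15) and (16) give, on $[q_-,q_+]$,
$$M(49+z,q)=\tilde\ell(q)+\gamma\omega\int[\lambda z(1-q)-\Lambda_{s+z}(q)]\,\nu(ds)+\chi q\,\mu([0,z)),$$
where $\tilde\ell$ is affine and independent of $z$.

Insert this expression into (9), with $z\le\sigma/2$. The function $\tilde\ell$ cancels, and (14) yields
$$Q_{10}-Q_{00}=D_{00}-D_{10}=\zeta\Big[\int F_{s+z}(p)\,\nu_0(ds)-(m-w(z))\psi(p)\Big].$$
Lemma 5 and the Lipschitz bound on $F_s$ give the first part of (6), with $C_0=2\lambda C_1$.

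For the second part, the first three rows of Table I have total mass at most $\tau/4$. Since $L\le2$ on the relevant range, $M(49+z,\cdot)\le\tau/2$. For $y\ge51$, the last row gives
$$M(y,p_{11})\ge\tfrac\gamma2L(1,p_{11})\ge\gamma p_Op_{11}/4 .$$
Thus $Z(49+z)\ge2Z_0-g\ge Z_0$. For $p\in I$, (9) now gives
$$Q_{00}-Q_{11}=D_{11}-D_{00}\ge p_Op\,Z_0-\tau/2\ge\tau/2\ge\zeta .$$
By Lemma 4, we may take $c_0=\zeta\kappa/(1+\bar J)$. The statement is invariant under scaling of the rewards, so the theorem follows. ■

For Remark 4, (11) gives $J(B-y,q)=\gamma u(q)-\hat\alpha(y-20)q$ for $20\le y\le21$. Its battery derivative is $\hat\alpha q$. Its belief derivative is at least $\gamma p_O/2-\hat\alpha\ge\gamma p_O/4$, because $u'=p_O/(1-\gamma(p_{11}-p_{01}))$.

## Appendix C
## Proof of Theorem 3

Apply Lemma 2 at $b=x-50$, and use $\Pr\{E_H=50\}\ge1/2$. Every $\varepsilon$-optimal policy satisfies
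$$\Delta^\pi(x,p)\le2\varepsilon\bar r/\gamma\qquad\text{for all }x\ge50\text{ and all }p.\tag{17}$$
Since $B\ge100$, this covers all the points in (6).

We define a *block* of amplitude $A\le\min\{1,C_0\sigma\}$ and share $\rho\in(0,1]$. Take a subinterval $I'\subset I$ of length $\rho|I|$, with left endpoint $p'$. Put
$$n_p=\Big\lfloor\frac{\rho|I|}{2\pi\sqrt{3A}}\Big\rfloor,\qquad n_b=\Big\lfloor\frac{\rho q_-}{4A}\Big\rfloor .$$
Let $v(p)=A\sin^3((p-p')/\sqrt{3A})$ for $n_p$ full periods, and let $v=0$ elsewhere. On $Y=[A/(4C_0),A/(2C_0)]$, let $w$ make $n_b$ piecewise linear round trips from $0$ to $-2A/q_-$, and let $w=0$ elsewhere. Since $|(\sin^3)''|\le3$ and $\int|w'|\le\rho$, the pair is admissible.

On $Y\times I'$, the error in (6) is at most $\zeta A/2$. This has two consequences:

- where $v=A$ and $w=0$, action 10 beats both other actions by at least $\zeta A/2$;
- where $v=-A$ or $w=-2A/q_-$, action 00 beats both other actions by at least $\zeta A/2$.

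If $\varepsilon<\gamma c_0A/4$, then (17) forces these actions. For $n_p,n_b\ge2$, the segments on which 00 is forced enclose $(n_p-1)(n_b-1)$ rectangles. Each contains an interior point where 10 is forced. A connected set containing two such points must meet one of the segments. Hence
$$N(\varepsilon)\ge(n_p-1)(n_b-1).\tag{18}$$
The two axis-parallel lines through one such point carry at least $n_p$ and $n_b$ changes of action, respectively.

*Statement (i):* Use one block with $\rho=1$ and $A=8\varepsilon/(\gamma c_0)$.

*Statement (ii):* Use blocks with $A_j=2^{-j}$ and $\rho_j=j^{-2}$ for all sufficiently large $j$. The shares sum to less than one, so the intervals $I'_j$ can be chosen disjoint. The intervals $Y_j$ have disjoint interiors. The sums of the block functions therefore form an admissible pair, which agrees with block $j$ on $Y_j\times I'_j$. Given a small $\varepsilon$, choose $j$ with
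$$8\varepsilon/(\gamma c_0)\le A_j<16\varepsilon/(\gamma c_0).$$
The bound (18) is then of order $\rho_j^2A_j^{-3/2}$, which is of order $\varepsilon^{-3/2}/\ln^4(1/\varepsilon)$.

*Statement (iii):* Place a positive smooth bump on each component of $O_1$, and a negative one on each component of $O_0$. Each bump is nonzero throughout its component and zero outside it. Scale the bumps so that their $C^2$ norms sum to at most one, and let $v$ be their sum. Apply (6) with $w=0$ and $z=0$. ■

## Appendix D
## Proof of Theorem 4

Use Parts A and B of Appendix B with $p_M=0$, $p_O=1$ and $\sigma=1/4$. Put $m_0=g/(\kappa p_{11})\ge g$. Choose $g\le1/2$ so small that $3m_0\le\chi$, and choose $B\ge100$ as in Lemma 4.

For $0<A\le q_-$, let $w$ run through $n=\lfloor1/(4A)\rfloor$ piecewise linear cycles $0\to A\to-A\to0$ on $[0,\sigma/2]$. Specify the harvest distribution by the following increments of $\Phi$, where $0\le z\le\sigma/2$:

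- density $(\kappa m_0/2)(w'(z))^+$ at energy $20+z$;
- an atom at $20+3\sigma/4$ that brings the total so far to $m_0$;
- density $(m_0/2)(w'(z))^-$ at energy $23+z$.

These parts have total probability at most $3m_0/(2\chi)\le1/2$. Place the remaining probability at 50, so that (17) holds. Take $h$ from Lemma 4.

For $d=20+z$, we have $\Phi(d+\sigma)=\Phi(d+2)=m_0$. By (10) and (11),
$$\Phi(d)=\frac{\kappa m_0}2\int_0^z(w')^+\le\frac{m_0}2,\qquad Z(d)=\frac g2\int_0^z(w')^- .$$
At $(B-d,q)$, equation (12) gives
$$\begin{aligned}
Q_{10}-Q_{00}&=-\psi(q)(m_0-\Phi(d))\le-gq_-/2,\\
Q_{11}-Q_{00}&=q\,g\,w(z)/2-(1-q)p_{01}(m_0-\Phi(d)).
\end{aligned}$$
Where $w=-A$, action 00 is best by at least $gA/2$ for every $q\in[0,1]$. Where $w=A$ and $q=1$, action 11 is best by at least the same margin.

Take $A=8\varepsilon(1+\bar J)/(\gamma\kappa g)$, which is at most $q_-$ for small $\varepsilon$. Since $\bar r\le(1+\bar J)/\kappa$, (17) forces these actions. The $n$ points at which 11 is forced are separated by complete lines on which 00 is forced. Hence $N(\varepsilon)\ge n=\Omega(1/\varepsilon)$. ■

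## References

[1] K. Wu, H. Jiang, and C. Tellambura, "Sensing, probing, and transmitting policy for energy harvesting cognitive radio with two-stage after-state reinforcement learning," *IEEE Trans. Veh. Technol.*, vol. 68, no. 2, Feb. 2019, doi: 10.1109/TVT.2018.2888826.

[2] S. M. Ross, "Quality control under Markovian deterioration," *Manage. Sci.*, vol. 17, no. 9, pp. 587–596, 1971.

[3] M. S. H. Abad, O. Ercetin, and D. Gündüz, "Channel sensing and communication over a time-correlated channel with an energy harvesting transmitter," arXiv:1703.10519, 2017.

[4] Y. Chen, Q. Zhao, and A. Swami, "Distributed spectrum sensing and access in cognitive radio networks with energy constraint," *IEEE Trans. Signal Process.*, vol. 57, no. 2, pp. 783–797, Feb. 2009.

[5] V. Krishnamurthy, "When to look at a noisy Markov chain in sequential decision making if measurements are costly?" arXiv:1208.3291, 2012.

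[6] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Mach. Learn.*, vol. 22, pp. 59–94, 1996.

[7] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, no. 4, pp. 466–488, 1989.

[8] H.-J. Yoon and H. Kim, "Finite reliability representations: Noise-calibrated belief-space covers for reliable decision-making," arXiv:2607.04019, 2026.

[9] F. Pokou, "Low-complexity policy tessellations in structured Markov decision processes," arXiv:2606.25593, 2026.

[10] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, no. 5, pp. 1071–1088, 1973.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, no. 3, pp. 227–236, 1974.

[12] H.-T. Cheng, "Algorithms for partially observable Markov decision processes," Ph.D. dissertation, Univ. British Columbia, Vancouver, BC, Canada, 1988.

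[13] R. Paes Leme and J. Schneider, "Contextual search via intrinsic volumes," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2018.
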